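\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\M}{\mathcal M_n}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A sharp oracle inequality for discrete distributions in relative entropy, and the local price of confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ observations from a distribution $P$ on $d$ classes, the minimax error in relative entropy at confidence $1-\delta$ is known to be of order $\{d+\log(d)\log(1/\delta)\}/n$. We strengthen this worst-case theorem into a guarantee at every distribution. First, we construct a linear-time estimator that matches, with leading constant one, the best estimator that is told $P$ up to a relabeling of the classes. The remainder is at most of order $\{d+\log\log(d)\log(1/\delta)\}/n$. Second, we show that the iterated logarithm is necessary, and we determine its constant. Third, we replace the factor $\log d$ of the minimax bound by $\log(1+k)$, where $k$ is the largest number of classes with total probability at most $\log(1/\delta)/n$. The order of this factor cannot be improved near any $P$. The same estimator is asymptotically minimax over sparse classes with the exact constant, without knowing the sparsity.
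\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem setting}

Let $X_1,\dots,X_n$ be independent draws from an unknown distribution $P=(p_1,\dots,p_d)$ on $[d]=\{1,\dots,d\}$. We seek an estimator $\wh P$ whose error
\[
\KL(P,\wh P)=\sum_{j=1}^d p_j\log\frac{p_j}{\wh p_j}
\]
is small outside an event of probability of order $\delta$. Throughout, $\delta\in(0,e^{-1}]$ and
\[
t=\log(1/\delta).
\]

Mourtada \cite[Theorems 3 and 4]{Mou} determined the minimax order of this error. For $n\ge12$ and $2<t<n/6$, adding $\max(1,t/d)$ to every count gives an estimator such that, with probability at least $1-4\delta$,
\begin{equation}\label{eq:minimax}
\KL(P,\wh P)\le 110000\,\frac{d+t\log d}{n}.
\end{equation}
For $n\ge d\ge5000$, no estimator improves this by more than a constant factor uniformly in $P$. The classical large-sample rate is $(d+t)/n$, so high confidence costs an extra factor $\log d$ in the worst case.

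\paragraph{Main questions.}
The lower bound is proved on distributions close to a Dirac mass, and it says little about other distributions. We ask two questions.
\begin{enumerate}
\item Can one estimator attain, at every $P$ and with leading constant one, the best error quantile available to someone who knows $P$ up to relabeling? What is the smallest possible remainder?
\item What replaces the factor $\log d$ in \eqref{eq:minimax} at a given $P$?
\end{enumerate}

\subsection{Existing guarantees}

\paragraph{Distribution-dependent tail bounds.}
For real $n>0$, let
\[
s_n=s_n(P)=\sum_j\min(1,np_j),\qquad s_n^\circ=s_n^\circ(P)=\sum_j\min(e^{1-np_j},np_j).
\]
These parameters come from \cite{Mou}, and satisfy $s_n^\circ\le s_n\le\min(n,d)$. Theorem 5 of that paper refines \eqref{eq:minimax}: with data-dependent additive smoothing, with probability at least $1-14\delta$,
\begin{equation}\label{eq:sparse}
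\KL(P,\wh P)\le121000\,\frac{s_n+s^\circ_{n/112}\log(ed/s_n)+t\log d}{n}.
\end{equation}
The deviation term is the same for all $P$. Van der Hoeven, Olkhovskaia and van Erven \cite{HOE} obtained a bound of order
\begin{equation}\label{eq:hoe}
\frac{d+\wt K\log\log\wt K+t\log K}{n}.
\end{equation}
Here $K$ counts the classes seen fewer than $32\log(d/\delta)$ times in the first half of the sample, and $\wt K$ counts those with $np_j<32\log(d/\delta)$; both are taken to be at least $3$. This is the closest earlier result on the second question.

\paragraph{Competitive guarantees.}
The benchmark in the first question is that of Orlitsky and Suresh \cite{OS}. In expectation and under Poisson sampling, Han, Niles-Weed, Shen and Wu \cite{HNSW} showed that the optimal remainder is $\min(d/n,n^{-2/3})$ up to logarithmic factors. High-probability comparisons with a related oracle appear in \cite{AJOS,HO}, also up to logarithmic factors. These works do not identify the optimal dependence on $\delta$.

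\subsection{Paper outline}

Section~\ref{sec:oracle} answers the first question. It contains the oracle inequality (Theorem~\ref{thm:oracle}), its extension to arbitrary competitors (Theorem~\ref{thm:compare}) and a matching lower bound (Theorem~\ref{thm:lower}). Section~\ref{sec:local} answers the second question, with a bound that improves \eqref{eq:minimax} and \eqref{eq:sparse} (Theorem~\ref{thm:local}) and a lower bound near every distribution (Proposition~\ref{prop:local}). The proofs are in Sections~\ref{sec:upper-proofs}--\ref{sec:lower-proofs}, and three elementary inequalities are deferred to Section~\ref{sec:tech}.

\subsection{Related work}

\paragraph{Instance-dependent expected risk.}
Shang \cite{Sha} determines the order of the expected error of additive smoothing at every $P$. He lists competitive inequalities with instance-dependent remainders as a direction for further work. Ye, Feldman and Talwar \cite{YFT} study local minimax risks in expectation, in which the number of low-probability classes appears.

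\paragraph{Borrowed ideas.}
The total mass we give to unseen classes follows absolute discounting \cite{FOOP} and its confidence-dependent analogue in \cite{Mou}. The pattern of our risk decomposition also comes from \cite{Mou}. Localizing in Hellinger distance and then controlling density ratios is the strategy of Compton, Lugosi, Mourtada, Qian and Zhivotovskiy \cite{CLMQZ}, who extend \eqref{eq:minimax} to mixtures. Lemma~\ref{lem:envelope} is a form of the min--max bound of isotonic regression \cite{RWD}, and the first step of Lemma~\ref{lem:sym} is a classical transposition argument \cite{Eat}.

\subsection{Notation}

We take $n\ge1$ and $d\ge2$. The set of distributions on $[d]$ is $\mathcal P_d$, and $\mathcal P_{s,d}$ is the subset with at most $s$ nonzero entries. The Dirac mass at $i$ is $\delta_i$. For a permutation $\sigma$, we put $P^\sigma=(p_{\sigma(j)})_j$. The count of class $j$ is $N_j$, and $D_n=|\{j:N_j\ge1\}|$. We write $\log_+x=\log\max(x,1)$, and $\lesssim$ hides a universal constant.

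Let $D(x,y)=x\log(x/y)-x+y\ge0$. For a nonzero $y\in\mathbb R_+^d$ with sum $|y|$,
\begin{equation}\label{eq:normalize}
\sum_jD(np_j,y_j)=n\KL(P,y/|y|)+D(n,|y|).
\end{equation}

\section{A sharp oracle inequality}\label{sec:oracle}

We first compete with the best distribution that is ordered like the counts. We then show that this benchmark controls all estimators, and that our deviation term is optimal.

\subsection{Upper bound via multiscale smoothing}

Let
\[
\M=\{Q\in\mathcal P_d:\ N_i\le N_j\Rightarrow q_i\le q_j\},\qquad \OPT=\min_{Q\in\M}\KL(P,Q).
\]
The set $\M$ contains every additive smoothing of the counts, even one tuned with knowledge of both $P$ and the sample. Our bounds involve the following parameter.

\begin{definition}
The \emph{number of concealable classes} of $P$ is
\[
k=k_{n,\delta}(P)=\max\{|S|:S\subset[d],\ P(S)\le t/n\}\in\{0,\dots,d\}.
\]
\end{definition}

A set of mass $t/n$ is absent from the sample with probability about $\delta$, which explains the name.

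\begin{definition}[Multiscale smoothing]\label{def:est}
Fix a budget $b>0$. For every class with $N_j\ge1$, let
\[
u_j=\min\big\{a\in[N_j,\infty):\ a\cdot|\{i:N_j\le N_i\le a\}|\ge b\big\}.
\]
Put $J=\{j:N_j\ge1,\ u_j>2N_j\}$ and $U=\sum_{j\in J}u_j$. The estimator is $y/|y|$, where
\[
y_j=\begin{cases}b/(d-D_n)&\text{if }N_j=0,\\ N_j+b\,u_j/U&\text{if }j\in J,\\ N_j&\text{otherwise.}\end{cases}
\]
We denote it by $\wh P_{n,\delta}$ when $b=D_n+2t$, and by $\wh P_n$ when $b=D_n$.
\end{definition}

The minimum exists by right-continuity, and $u_j\le\max(N_j,b)$. There are at most $\sqrt{2n}$ distinct positive counts, so the estimator takes $O(n+d)$ operations to compute. With high probability, $u_j/n$ bounds up to a constant the mass that the best element of $\M$ gives to class $j$. The estimator spreads its budget in proportion to these bounds.

\begin{theorem}\label{thm:oracle}
For every $P\in\mathcal P_d$, with probability at least $1-5\delta$,
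\begin{equation}\label{eq:oracle}
\KL(P,\wh P_{n,\delta})\le\min_{Q\in\M}\KL(P,Q)+\frac{17s_n+23t+t\log\log(e+k)}{n}.
\end{equation}
The estimator $\wh P_n$, which does not depend on $\delta$, satisfies the same statement with $16t\log(4t)\ind(t>s_n/10)$ added to the numerator.
\end{theorem}

The proof is in Section~\ref{sec:proof-oracle}. No relation between $n$, $d$ and $\delta$ is assumed. Apart from the iterated logarithm, the remainder has the order $(s_n+t)/n$ of the squared Hellinger error bound for the empirical distribution \cite[Lemma 4]{Mou}. In particular, on the event of the theorem, our estimator pays the factors $\log d$ and $\log(ed/s_n)$ of \eqref{eq:sparse} only on samples where the oracle pays them too.

\subsection{Comparison with arbitrary estimators}

The competitor in the next result is unrestricted. It may be designed for the given $P$ and confidence level, provided that it works for all relabelings of $P$.

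\begin{theorem}\label{thm:compare}
Let $P\in\mathcal P_d$ and $\eps,\alpha\ge0$. Suppose that some estimator $\wt P$ satisfies $\P_{P^\sigma}(\KL(P^\sigma,\wt P)>\eps)\le\alpha$ for every permutation $\sigma$. Then, for every $\eta\in(0,1/2]$,
\[
\P_P\bigg(\KL(P,\wh P_{n,\delta})>\eps+\frac{\{31+4\log(1/\eta)\}(s_n+t)+t\log\log(e+k)}{n}\bigg)\le\frac{\alpha}{1-\eta}+5\delta.
\]
\end{theorem}

This is proved in Section~\ref{sec:proof-compare}. Up to the displayed remainder and change of confidence level, a single estimator is therefore minimax over every class of distributions that is stable under relabeling. For sparse classes the remainder is negligible. Optimality up to a constant factor, which follows from \eqref{eq:sparse}, then becomes exact asymptotic optimality.

\begin{corollary}\label{cor:sparse}
Let $\eps^*$ be the infimum of all $\eps$ for which some estimator satisfies $\P_P(\KL(P,\wt P)>\eps)\le\delta$ on $\mathcal P_{s,d}$. Along any sequence of parameters with $n\ge110$, $2\le s\le n$, $3<t<n$ and $d/s\to\infty$,
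\[
\sup_{P\in\mathcal P_{s,d}}\P_P\Big(\KL(P,\wh P_{n,\delta/\log d})>(1+o(1))\,\eps^*\Big)\le(1+o(1))\,\delta.
\]
\end{corollary}

\begin{proof}
Corollary 1 of \cite{Mou} applies when $n,d\ge110$, $2\le s\le\min(n,d/55)$ and $\delta'\in(e^{-n},e^{-2})$. It states that every estimator has error at least $\{s\log(ed/s)+\log(d)\log(1/\delta')\}/(320n)$ with probability at least $\delta'$ under some $P\in\mathcal P_{s,d}$. Taking $\delta'=2\delta$ gives $n\eps^*\gtrsim s\log(d/s)+t\log d$.

Apply Theorem~\ref{thm:compare} at level $\delta/\log d$, with $\alpha=\delta$, $\eta=1/\log(d/s)$ and $\eps=(1+\eta)\eps^*$. Since $s_n\le s$, the numerator of the remainder is at most of order $s\log\log(d/s)+(t+\log\log d)\log\log d=o(n\eps^*)$.
\end{proof}

\subsection{Lower bound on the remainder}

The iterated logarithm cannot be removed, even if the estimator is allowed a much larger failure probability than its competitor.

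\begin{theorem}\label{thm:lower}
There is a universal $d_0$ such that the following holds for $d\ge d_0$ and $\sqrt d\le t\le n/20$. For every estimator $\wh P$, there are $P\in\mathcal P_d$ with $s_n(P)\le t$, a number $\eps>0$ and an estimator $\wt P$ with values in $\M$ such that
\[
\max_\sigma\P_{P^\sigma}\big(\KL(P^\sigma,\wt P)>\eps\big)\le\delta/d,
\]
whereas
\[
\P_P\Big(\KL(P,\wh P)\ge\eps+(1-\delta^{1/n})\log\log d-\frac{32t}{n}\Big)\ge d\,\delta.
\]
\end{theorem}

The proof, in Section~\ref{sec:proof-lower}, hides one inflated class in a Zipf tail. The competitor knows roughly how far down the ranking of counts this class can fall, and the estimator does not.

When $t=o(n)$, we have $1-\delta^{1/n}\sim t/n$. Hence, for $d\to\infty$ and $\sqrt d\le t=o(n)$, the optimal remainder over $\{P:s_n(P)\le t\}$ in Theorems~\ref{thm:oracle} and~\ref{thm:compare} (with $\eta$ fixed) is
\[
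(1+o(1))\,\frac{\log\log(d)\log(1/\delta)}{n}.
\]
This set of distributions is all of $\mathcal P_d$ when $t\ge d$. The lower bound is of asymptotic interest only, as it requires $\log\log d>32$.

A term of order $(d+t)/n$ is also needed for large $n$. Fix $d$, $\delta$ and a small neighborhood of a distribution with distinct positive entries. Uniformly on this neighborhood, $\P_P(\OPT=0)\to1$ as $n\to\infty$. Since $\KL(P,Q)\ge\|\sqrt P-\sqrt Q\|_2^2$, the local asymptotic minimax theorem \cite[Theorem 8.11]{vdV} applied to $\sqrt P$ shows that $n$ times the remainder is asymptotically at least the $(1-\delta)$-quantile of $\chi^2_{d-1}/4$. We do not claim that the term $s_n/n$ is optimal for small samples, where empirical Bayes methods can do better in expectation \cite{HNSW}.

\section{Adaptation to the number of concealable classes}\label{sec:local}

\subsection{Upper bound at every distribution}

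Bounding $\OPT$ turns Theorem~\ref{thm:oracle} into an explicit guarantee. Let $z_n=|\{j:p_j<1/n\}|$.

\begin{theorem}\label{thm:local}
For every $P\in\mathcal P_d$, with probability at least $1-7\delta$,
\begin{equation}\label{eq:local}
\KL(P,\wh P_{n,\delta})\le\frac{33s_n+2s^\circ_{n/2}\log_+(z_n/s_n)+39t+4t\log(1+k)}{n}.
\end{equation}
The same holds for $\wh P_n$ with $16t\log(4t)\ind(t>s_n/10)$ added to the numerator.
\end{theorem}

The proof is in Section~\ref{sec:proof-local}. Since $k,z_n\le d$ and $s^\circ_{n/2}\le56s^\circ_{n/112}$, inequality \eqref{eq:local} implies the bound \eqref{eq:sparse} at every $P$. Its first two terms sum to at most $34d$, so it also gives the rate \eqref{eq:minimax}. For $t\ge2$, the estimator $\wh P_n$ attains the rate $(d+t\log t)/n$, which is optimal among confidence-independent estimators \cite[Theorems 1 and 2]{Mou}. The improvement can be by an unbounded factor, and it is not only a matter of analysis.

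\begin{remark}
Let $d$ be large, $t=d$ and $n\ge2d^2$. Take $p_j=\rho=1-\delta^{1/n}$ for all $j\ge2$. Then $k=1$ and $z_n=0$, so \eqref{eq:local} is at most $75d/n$. The bounds \eqref{eq:minimax}, \eqref{eq:sparse} and, on typical samples, \eqref{eq:hoe} are all of order $d\log(d)/n$.

By Bonferroni's inequality, some class is missing with probability at least $(d-1)\delta-d^2\delta^2/2\ge d\delta/2$. The smoothing rules of \cite{Mou} all give that class a mass of at most $1/n$. Their error is then at least $D(\rho,1/n)\gtrsim d\log(d)/n$.
\end{remark}

\subsection{Lower bound near every distribution}

The next result transports the two-atom construction of \cite[Lemma 1]{Mou} and \cite{HOE} to an arbitrary base distribution.

\begin{proposition}\label{prop:local}
Let $P\in\mathcal P_d$ satisfy $k=k_{n,\delta}(P)\ge2$, and let $\rho=1-\delta^{1/n}$. For every estimator $\wh P$, there is a class $i$ such that $P'=(1-\rho)P+\rho\delta_i$ satisfies
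\[
\P_{P'}\big(\KL(P',\wh P)\ge\rho\log k-3t/n\big)\ge\delta/2.
\]
\end{proposition}

The proof is in Section~\ref{sec:proof-prop}. For $t\le n$, we have $t/(2n)\le\rho\le t/n$. Also $P'\ge P/e$, so $k_{n,\delta}(P')<3(k+1)$. Thus for large $k$, the order $t\log(k)/n$ in \eqref{eq:local} cannot be improved, even by an estimator that is told the distribution to within $t/n$ in total variation.

\section{Proofs of the upper bounds}\label{sec:upper-proofs}

Fix $P$, and write $s=s_n(P)$ and $\lambda_j=np_j$. Define
\[
Y_j=\big(\sqrt{\lambda_j}-\sqrt{N_j}\big)_+^2,\qquad Y_j'=\big(\sqrt{N_j}-\sqrt{\lambda_j}\big)_+^2,
\]
and let $H^-=\sum_jY_j$, $H^+=\sum_jY'_j$ and $H=H^-+H^+$. We shall often use that
\begin{equation}\label{eq:sqrt}
\sqrt{\lambda_j}\le\sqrt{N_j}+\sqrt{Y_j}.
\end{equation}

\subsection{Excess risk decomposition}

In the next lemma, the logarithm is small whenever the estimator nearly dominates \emph{either} $P$ or the competitor $Q$.

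\begin{lemma}\label{lem:decomp}
Let $y_j>0$ and $y_j\ge N_j$ for all $j$, and let $Q\in\mathcal P_d$ satisfy $\KL(P,Q)<\infty$. Then
\[
n\KL(P,y/|y|)-n\KL(P,Q)\le2H+\sum_j\big(y_j-\max(N_j,\lambda_j)\big)_++\sum_jY_j\log_+\frac{\min(\lambda_j,nq_j)}{y_j}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:normalize}, the left side is at most $\sum_j\Delta_j$, where $\Delta_j=D(\lambda_j,y_j)-D(\lambda_j,nq_j)\le D(\lambda_j,y_j)$.

Suppose that $\lambda_j\le y_j$, and let $x=\max(N_j,\lambda_j)\le y_j$. The derivative of $D(\lambda_j,\cdot)$ is at most $1$. By Lemma~\ref{lem:point}, $\Delta_j\le D(\lambda_j,x)+y_j-x\le2Y_j'+y_j-x$.

Suppose that $\lambda_j>y_j$. The expression $\lambda_j\log w-y_j(w-1)$ equals $\Delta_j$ at $w=nq_j/y_j$, and equals $D(\lambda_j,y_j)$ at $w=\lambda_j/y_j$. Apply Lemma~\ref{lem:point} at the smaller of these two values. As $(\sqrt{\lambda_j}-\sqrt{y_j})^2\le Y_j$, this gives
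\[
\Delta_j\le Y_j\Big(2+\log_+\frac{\min(\lambda_j,nq_j)}{y_j}\Big).
\]
Summing over $j$ proves the lemma.
\end{proof}

\subsection{Deviation bounds}

For $L\ge0$, let $g_L(x)=x\min(L,\log_+x)$. Variants of items (a)--(d) and (f) below appear in \cite{Mou}. The key item is (e), in which $L$ multiplies $t$ but not $s$.

\begin{lemma}\label{lem:dev}
Let $L\ge0$ be deterministic. Each of the following holds with probability at least $1-\delta$:
\begin{align*}
&\text{\rm(a)}\ H^-\le1.4s+2t, &&\text{\rm(b)}\ H^+\le1.8s+t,\\
&\text{\rm(c)}\ D_n\le1.8s+t, &&\text{\rm(d)}\ D_n\ge0.39s-t,\\
&\text{\rm(e)}\ \textstyle\sum_jg_L(Y_j)\le4s+(L+4)t, &&\text{\rm(f)}\ \textstyle\sum_j\lambda_j\ind(N_j=0)\le2s^\circ_{n/2}+2t.
\end{align*}
\end{lemma}

\begin{proof}
Multinomial counts are negatively associated \cite{JP}. Hence $\E\prod_je^{\theta f_j(N_j)}\le\prod_j\E e^{\theta f_j(N_j)}$ for $\theta>0$, whenever the $f_j$ are all nondecreasing or all nonincreasing. By Markov's inequality, with probability at least $1-\delta$,
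\[
\sum_jf_j(N_j)\le\frac1\theta\Big(t+\sum_j\psi_j\Big),\qquad\psi_j=\log\E e^{\theta f_j(N_j)}.
\]
Let $\xi$ be a standard exponential variable. By Lemma~\ref{lem:tail}, it stochastically dominates both $Y_j$ and $2Y'_j$. It remains to choose $\theta$ and bound $\psi_j$.

(a) Take $\theta=1/2$. Since $Y_j\le\lambda_j$ and $\E e^{\xi/2}=2$, we have $\psi_j\le\min(\lambda_j/2,\log2)$.

(b) Take $\theta=1$. Since $Y_j'\le N_j$, we have $\psi_j\le\min((e-1)\lambda_j,\log2)$.

(c) Take $\theta=1$. Then $\psi_j\le(e-1)\P(N_j\ge1)\le(e-1)\min(1,\lambda_j)$.

(d) Take $\theta=1$ and $f_j(N_j)=-\ind(N_j\ge1)$. Then
\[
\psi_j\le-(1-e^{-1})(1-e^{-\lambda_j})\le-(1-e^{-1})^2\min(1,\lambda_j).
\]

(e) Take $\theta=1/(L+4)$. If $\lambda_j\le1$, then $g_L(Y_j)=0$. There are at most $s$ other classes. For $x\ge1$ and $\ell=\min(L,\log x)$,
\[
x-\theta g_L(x)\ge\frac{4x}{\ell+4}\ge\frac{x}{1+\frac14\log x}\ge x^{3/4},\qquad g_L(x)\le x\log x\le\frac4ex^{5/4}.
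\]
Since $g_L$ is nondecreasing and $e^v-1\le ve^v$,
\[
\psi_j\le\E e^{\theta g_L(\xi)}-1\le\frac{4\theta}{e}\int_0^\infty x^{5/4}e^{-x^{3/4}}\,dx=\frac{32\theta}{3e}\le4\theta.
\]

(f) Take $\theta=1/2$. Then $\psi_j\le e^{-\lambda_j}(e^{\lambda_j/2}-1)\le\min(e^{-\lambda_j/2},\lambda_j/2)$.
\end{proof}

\subsection{An envelope for the oracle}

Let $Q^*$ minimize $\KL(P,\cdot)$ over $\M$. It exists by compactness and lower semicontinuity. Its error is finite because $\M$ contains the uniform distribution. Put $v=nQ^*$.

\begin{lemma}\label{lem:envelope}
For every class $j$ and every $a\ge N_j$,
\[
\sqrt{v_j}\le\sqrt a+\sqrt{\frac{H^-}{|\{i:N_j\le N_i\le a\}|}}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:normalize}, $v$ minimizes $\sum_iD(\lambda_i,v_i)$ over the cone generated by $\M$. Assume $v_j>0$, and let $I=\{i:v_i\ge v_j,\ N_i\le a\}$. This set contains $\{i:N_j\le N_i\le a\}$.

Multiply the coordinates in $I$ by $1-\gamma$. A constraint $v_i\le v_l$ with $N_i\le N_l$ could only fail if $i\notin I$ and $l\in I$. In that case $N_i\le a$, so $v_i<v_j\le v_l$. Hence the perturbed vector remains in the cone for small $\gamma>0$. Differentiating at $\gamma=0$ gives $\sum_I(\lambda_i-v_i)\ge0$. By \eqref{eq:sqrt} and Minkowski's inequality,
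\[
|I|\,v_j\le\sum_{i\in I}\lambda_i\le\big(\sqrt{a|I|}+\sqrt{H^-}\big)^2.\qedhere
\]
\end{proof}

The total mass of the envelope exceeds the budget by only a logarithmic factor.

\begin{lemma}\label{lem:mass}
Let $m\ge1$ be an integer such that no set of $2^m$ classes has total count at most $b$. Then $U\le2mb$, and $u_j\le2m\,y_j$ for every class with $N_j\ge1$.
\end{lemma}

\begin{proof}
Every $j\in J$ satisfies $2N_j<u_j\le b$. For $1\le\ell<m$, let $A=b2^{-\ell}$ and $J_\ell=\{j\in J:A<u_j\le2A\}$. All counts in $J_\ell$ are below $A$. If $J_\ell$ is nonempty, let $j_0$ be a member with smallest count. Since $N_{j_0}\le A<u_{j_0}$, the minimality of $u_{j_0}$ gives
\[
A|J_\ell|\le A\,|\{i:N_{j_0}\le N_i\le A\}|<b.
\]
So $J_\ell$ contributes at most $2b$ to $U$.

The remaining members of $J$ have $u_j\le2b2^{-m}$ and $N_j<b2^{-m}$. By assumption there are fewer than $2^m$ of them, so they also contribute at most $2b$. Thus $U\le2mb$. Finally, $y_j\ge bu_j/U$ for $j\in J$, and $u_j\le2N_j=2y_j$ for the other observed classes.
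\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{sec:proof-oracle}

Define the deterministic numbers
\[
r=\lceil10+6.4s/t\rceil,\qquad m=\lceil\log_2((k+1)r)\rceil,\qquad L=\log(4.5m).
\]
Since $2^m\le22(k+1)e^{0.6s/t}$, we have $m\log2\le4.1\log(e+k)(1+0.15s/t)$. It follows that
\begin{equation}\label{eq:L}
L\le3.3+\log\log(e+k)+0.15s/t.
\end{equation}
We work on the event of probability at least $1-5\delta$ where (a)--(e) of Lemma~\ref{lem:dev} hold. There $H\le3.2s+3t$, and both budgets satisfy $b\le1.8s+3t$. Let $\Gamma=\max(1,H^-/(4b))$.

\paragraph{Ratio to the oracle.}
If a set $S$ has total count at most $b$, then \eqref{eq:sqrt} gives
\[
\sum_{j\in S}\lambda_j\le2b+2H^-\le6.4s+10t\le rt.
\]
Any $k+1$ classes have $\sum\lambda_j>t$, so $|S|<(k+1)r\le2^m$. Hence Lemma~\ref{lem:mass} applies.

If $N_j=0$, Lemma~\ref{lem:envelope} with $a=0$ gives $v_j\le H^-/(d-D_n)\le4\Gamma y_j$. If $N_j\ge1$, the same lemma with $a=u_j$ gives
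\[
v_j\le u_j\big(1+\sqrt{H^-/b}\big)^2\le9\Gamma u_j\le18m\Gamma y_j=4\Gamma e^Ly_j.
\]
In this second case $y_j\ge N_j\ge1$, so \eqref{eq:sqrt} also gives $\lambda_j/y_j\le4\max(1,Y_j)$. In both cases,
\[
\log_+\frac{\min(\lambda_j,v_j)}{y_j}\le\log(4\Gamma)+\min(L,\log_+Y_j).
\]

\paragraph{Conclusion.}
Apply Lemma~\ref{lem:decomp} with $Q=Q^*$, noting that $\sum_j(y_j-N_j)\le2b$. With \eqref{eq:L},
\begin{align*}
n\KL(P,y/|y|)-n\OPT&\le2H+2b+H^-\log4+\sum_jg_L(Y_j)+H^-\log\Gamma\\
&\le(6.4+3.6+1.95+4)s+(6+6+2.8+4+L)t+H^-\log\Gamma\\
&\le16.1s+22.1t+t\log\log(e+k)+H^-\log\Gamma.
\end{align*}
If $b=D_n+2t$, then $4b\ge1.56s+4t\ge H^-$. So $\Gamma=1$, and \eqref{eq:oracle} follows.

Now let $b=D_n$. If $t\le s/10$, then $b\ge0.29s$ and $H^-\le1.6s$, so $H^-\log\Gamma\le0.6s$. Otherwise $H^-\le16t$ and $b\ge1$, so $H^-\log\Gamma\le16t\log(4t)$. \qed

\subsection{Proof of Theorem~\ref{thm:local}}\label{sec:proof-local}

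Write $z=z_n$, and now define
\[
a=\max\Big\{\frac{t}{k+1},\frac{s}{\max(s,z)}\Big\},\qquad y_j=\max(N_j,a),\qquad L=\log\big((k+1)(2+1.4s/t)\big).
\]
Then $y/|y|\in\M$. Intersect the event of the previous proof with (f), and with (e) for the new value of $L$. The result has probability at least $1-7\delta$. We bound $\OPT$ by applying Lemma~\ref{lem:decomp} to $y$ and $Q=P$.

The second term of that lemma is at most $\sum_j(a-\lambda_j)_+$. If $a=t/(k+1)$, at most $k$ classes have $\lambda_j\le a$, so this sum is at most $t$. Otherwise $a\le1$, and the sum is at most $az\le s$.

For the third term, \eqref{eq:sqrt} gives $\lambda_j/y_j\le4\max(1,Y_j/y_j)$, and $Y_j/y_j\le H^-/a\le e^L$. Observed classes have $y_j\ge1$. Unobserved classes have $1/y_j\le\max(1,z/s)$ and $Y_j=\lambda_j$. Therefore
\[
Y_j\log_+\frac{\lambda_j}{y_j}\le Y_j\log4+g_L(Y_j)+\lambda_j\ind(N_j=0)\min\big(L,\log_+(z/s)\big).
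\]
Summing, and using $L\le\log(1+k)+0.7+0.7s/t$, we find
\begin{align*}
n\OPT&\le2H+s+t+H^-\log4+4s+(3L+4)t+2s^\circ_{n/2}\log_+(z/s)\\
&\le16s+16t+3t\log(1+k)+2s^\circ_{n/2}\log_+(z/s).
\end{align*}
Insert this in Theorem~\ref{thm:oracle}, and use $\log\log(e+k)\le\log(1+k)$. \qed

\section{Proof of Theorem~\ref{thm:compare}}\label{sec:proof-compare}

We show that no estimator does much better than $\OPT$ on all relabelings of $P$.

\begin{lemma}\label{lem:sym}
Let $c_\eta=2+\log(1+1/\eta)$. For every estimator $\wt P$,
\[
(1-\eta)\,\P_P\big(\OPT>\eps+c_\eta H/n\big)\le\max_\sigma\P_{P^\sigma}\big(\KL(P^\sigma,\wt P)>\eps\big).
\]
\end{lemma}

\begin{proof}
Draw $\sigma$ uniformly, and then draw the sample from $P^\sigma$. Let $\OPT^\sigma$ and $H^\sigma$ denote $\OPT$ and $H$ computed with $P^\sigma$. Their joint law is that of $(\OPT,H)$ under $\P_P$.

Condition on the sample. The posterior weight of $\sigma$ is proportional to $\prod_jp_{\sigma(j)}^{N_j}$. Let $F(Q)$ be the posterior probability that $\KL(P^\sigma,Q)>\eps$. By averaging over the sample, it suffices to prove that for every $Q$,
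\begin{equation}\label{eq:post}
F(Q)\ge(1-\eta)\,\P\big(\OPT^\sigma>\eps+c_\eta H^\sigma/n\ \big|\ X_1,\dots,X_n\big).
\end{equation}

\paragraph{Sorting.}
Suppose that $N_i<N_j$ and $q_i>q_j$, and let $Q'$ be $Q$ with these two entries exchanged. Group the permutations into pairs $\sigma$, $\sigma'=\sigma\circ(i\,j)$, named so that $p_{\sigma(i)}\le p_{\sigma(j)}$. Then $\sigma$ has at least the posterior weight of $\sigma'$, and
\[
\KL(P^\sigma,Q')=\KL(P^{\sigma'},Q)\ \le\ \KL(P^\sigma,Q)=\KL(P^{\sigma'},Q').
\]
In each pair, $Q'$ has the smaller of the two errors at the heavier permutation, so $F(Q')\le F(Q)$. Each exchange strictly increases $\sum_jN_jq_j$, so the process terminates. We may thus assume in \eqref{eq:post} that $N_i<N_j$ implies $q_i\le q_j$.

\paragraph{Averaging over ties.}
Let $\bar Q\in\M$ be obtained by averaging $Q$ over each group of classes with equal counts. Write $q_j=w_j\bar q_j$, with $w_j=1$ when $\bar q_j=0$. The $w_j$ average to $1$ on each group, so $\sum_jN_j(w_j-1)=0$.

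Let $h^\sigma_j=(\sqrt{np_{\sigma(j)}}-\sqrt{N_j})^2$ and $T^\sigma=\sum_jh_j^\sigma w_j/H^\sigma$, with $T^\sigma=1$ if $H^\sigma=0$. Lemma~\ref{lem:point} and Jensen's inequality give
\[
\sum_jnp_{\sigma(j)}\log w_j\le\sum_jh^\sigma_j\{2+\log(1+w_j)\}\le H^\sigma\{2+\log(1+T^\sigma)\}.
\]
Consequently, whenever $T^\sigma\le1/\eta$,
\[
\KL(P^\sigma,Q)=\KL(P^\sigma,\bar Q)-\sum_jp_{\sigma(j)}\log w_j\ge\OPT^\sigma-c_\eta H^\sigma/n.
\]
Let $\pi$ be an independent permutation, uniform among those that preserve the counts. Replacing $\sigma$ by $\sigma\circ\pi$ leaves the posterior law, $\OPT^\sigma$ and $H^\sigma$ unchanged. Also $h_j^{\sigma\circ\pi}=h^\sigma_{\pi(j)}$, so $\E_\pi T^{\sigma\circ\pi}=1$ for every $\sigma$. By Markov's inequality, $T^{\sigma\circ\pi}\le1/\eta$ with probability at least $1-\eta$ over $\pi$. This proves \eqref{eq:post}.
\end{proof}

By the lemma, $\OPT\le\eps+c_\eta H/n$ outside an event of probability at most $\alpha/(1-\eta)$. On the event of Section~\ref{sec:proof-oracle}, both \eqref{eq:oracle} and $H\le3.2s_n+3t$ hold. Since $c_\eta\le2.41+\log(1/\eta)$ for $\eta\le1/2$, Theorem~\ref{thm:compare} follows. \qed

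\section{Proofs of the lower bounds}\label{sec:lower-proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof-lower}

Throughout, $d$ exceeds a sufficiently large universal constant.

\paragraph{Construction.}
Let $\ell=\lfloor d^{1/10}\rfloor$ and $S=\{\ell+1,\dots,\ell^2\}$. Put $\mu_i=t/i^2$ for $i\in S$. As $t\ge\ell^5$,
\[
\mu_i\ge\ell,\qquad\sum_{i\in S}\mu_i\le\frac t\ell,\qquad G:=\sum_{i\in S}\frac1i\ge\log(\ell-1)\ge\frac{\log d}{11}.
\]
Let $P_0$ give mass $\mu_i/n$ to each $i\in S$, and the remaining mass to class $1$.

For $i\in S$, consider $\varphi(R)=n\log(1+(R-1)\mu_i/n)-\frac12\mu_i\log R$. We have $\varphi(i^2)<t$. Since $t\le n/20$,
\[
\varphi(2i^2)\ge n\log(1+1.9t/n)-t/e\ge1.7t-t/e>t.
\]
So we may choose $R_i\in[i^2,2i^2]$ with $\varphi(R_i)=t$. Define $P_i$ by multiplying the mass of class $i$ under $P_0$ by $R_i$, then dividing all masses by $Z_i=1+(R_i-1)\mu_i/n$. The choice of $R_i$ gives
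\begin{equation}\label{eq:lr}
\frac{dP_i^{\otimes n}}{dP_0^{\otimes n}}=Z_i^{-n}R_i^{N_i}=\delta R_i^{N_i-\mu_i/2},\qquad R_i^{\mu_i/4}\ge\ell^{\ell/2}\ge2\ell^2d.
\end{equation}
Let $\tau_i=nP_i(\{i\})=R_i\mu_i/Z_i$. Since $\tau_i/n\ge1-1/Z_i$ and $Z_i^{-n}\le\delta$,
\[
n(1-\delta^{1/n})\le\tau_i\le2t,\qquad nP_i(S)\le3t,\qquad s_n(P_i)\le\ell^2\le t.
\]

\paragraph{Error of the estimator.}
Let $E=\{N_l\ge3\mu_l/4\text{ for all }l\in S\}$. Chernoff's bound gives $\P_{P_0}(E)\ge1-\ell^2e^{-\ell/32}\ge1/2$. The events $A_i=\{\wh p_i\le\wh P(S)/(iG)\}$, $i\in S$, cover the sample space, because $\sum_S1/(iG)=1$. Fix $i$ with $\P_{P_0}(A_i\cap E)\ge1/(2\ell^2)$, and take $P=P_i$. By \eqref{eq:lr},
\[
\P_P(A_i)\ge\delta R_i^{\mu_i/4}/(2\ell^2)\ge d\,\delta.
\]
On $A_i$, Lemma~\ref{lem:hidden} yields
\begin{equation}\label{eq:est-loss}
n\KL(P,\wh P)\ge\tau_i\log(iG)-3t\log2\ge\tau_i\log i+n(1-\delta^{1/n})\log\log d-7t.
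\end{equation}

\paragraph{Error of the competitor.}
Define the rank of class $j$ as $r_j=|\{l:N_l\ge N_j\}|$. Let $\wt P=y/|y|$, where
\[
y_j=N_j+\frac td+\frac{t}{9i}\ind(r_j\le9i).
\]
At most $9i$ classes have rank at most $9i$, so $|y|\le n+2t$. This estimator takes values in $\M$ and commutes with relabeling. It therefore suffices to study it under $P$.

Let $W=\sum_{l\in S,\,l>i}N_l$. Under $P_0$, it is binomial with mean at most $t/i=i\mu_i$. Let $\beta=\log(R_i)/(8i)\le1$, so that $e^\beta-1\le2\beta$. By \eqref{eq:lr},
\[
\P_P(W\ge8iN_i)\le\delta R_i^{-\mu_i/2}\,\E_{P_0}e^{\beta W}\le\delta R_i^{-\mu_i/2}e^{2\beta i\mu_i}=\delta R_i^{-\mu_i/4}\le\frac{\delta}{2d}.
\]
Under $P$, the variable $V=n-N_1$ is binomial with mean at most $3t$. Hence
\[
\P_P(V\ge8t)\le e^{3(e-1)t-8t}\le\delta^2\le\frac\delta{2d}.
\]

Suppose that neither of these two events occurs. Then $N_i\ge1$, and fewer than $8i$ classes $l>i$ have $N_l\ge N_i$. So $r_i\le9i$ and $y_i\ge t/(9i)$. With $\lambda_j=np_j$, we have $n\KL(P,\wt P)\le2t+\sum_j\lambda_j\log(\lambda_j/y_j)$, and we bound the sum in three parts.
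\begin{itemize}
\item Class $1$ contributes at most $n\log(n/(n-V))\le2V\le16t$, since $V\le0.4n$.
\item Class $i$ contributes at most $\tau_i\log(18i)\le\tau_i\log i+6t$.
\item The other classes of $S$ have $\lambda_l\le\mu_l\le t$ and $y_l\ge t/d$. They contribute at most $(t/\ell)\log d\le t$.
\end{itemize}
Thus $\KL(P,\wt P)\le\eps:=(\tau_i\log i+25t)/n$ with probability at least $1-\delta/d$. Comparing with \eqref{eq:est-loss} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:local}}\label{sec:proof-prop}

Choose $S$ with $|S|=k$ and $P(S)\le t/n$. On every sample, at least half of the classes $i\in S$ satisfy $\wh p_i\le2\wh P(S)/k$. So for some $i\in S$, this inequality has probability at least $1/2$ under $P$. As $P'\ge(1-\rho)P$, it has probability at least $(1-\rho)^n/2=\delta/2$ under $P'$. We have $\rho\le t/n$ and $P'(S)\le2t/n$. When the inequality holds, Lemma~\ref{lem:hidden} therefore gives
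\[
\KL(P',\wh P)\ge\rho\log(k/2)-(2t/n)\log2\ge\rho\log k-3t/n.\tag*{\qed}
\]

\section{Technical lemmata}\label{sec:tech}

The case $w=x/y$ of the first lemma is the familiar comparison between relative entropy and Hellinger distance; see \cite[Lemma 5]{BM}. Allowing any $w$ is what gives the leading constant one.

\begin{lemma}\label{lem:point}
For all $x,y,w\ge0$, with the convention $0\log0=0$,
\[
x\log w-y(w-1)\le(2+\log_+w)(\sqrt x-\sqrt y)^2.
\]
In particular, $D(x,y)\le2(\sqrt x-\sqrt y)^2$ when $x\le y$.
\end{lemma}

\begin{proof}
If $w=e^\ell\ge1$, then $w-1\ge\ell+\ell^2/2$. The right side minus the left side is then at least $2(\sqrt x-\sqrt y-\ell\sqrt y/2)^2\ge0$.

If $w<1$, write $w=(1-c)^2$ with $c\in(0,1]$, so that $\log w\le-2c-c^2$. We may assume $x+y>0$. The left side is at most
\[
2c(y-x)-c^2(x+y)\le\frac{(y-x)^2}{x+y}\le2(\sqrt x-\sqrt y)^2.\qedhere
\]
\end{proof}

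\begin{lemma}\label{lem:tail}
If $N$ is binomial with mean $\lambda$, then for every $x>0$,
\[
\P\big((\sqrt\lambda-\sqrt N)_+^2\ge x\big)\le e^{-x},\qquad\P\big((\sqrt N-\sqrt\lambda)_+^2\ge x\big)\le e^{-2x}.
\]
\end{lemma}

\begin{proof}
Assume $\lambda>0$. Chernoff's bound controls $\P(N\le c^2\lambda)$ for $0\le c\le1$, and $\P(N\ge c^2\lambda)$ for $c\ge1$, by $e^{-\lambda f(c)}$, where $f(c)=2c^2\log c-c^2+1$. The inequality $\log c\ge1-1/c$ gives $f(c)\ge(c-1)^2$. For $c\ge1$, the inequality $\log c\ge(1-1/c)+(1-1/c)^2/2$ gives $f(c)\ge2(c-1)^2$.
\end{proof}

\begin{lemma}\label{lem:hidden}
Let $P,Q\in\mathcal P_d$, $i\in S\subset[d]$ and $A\ge1$. If $q_i\le Q(S)/A$, then
\[
\KL(P,Q)\ge p_i\log A-P(S)\log2.
\]
\end{lemma}

\begin{proof}
Let $f_j=\ind(j=i)\log A-\ind(j\in S)\log2$. Then $\sum_jq_je^{f_j}\le1-Q(S)+\{Q(S)+Aq_i\}/2\le1$. Conclude with the variational inequality $\KL(P,Q)\ge\sum_jp_jf_j-\log\sum_jq_je^{f_j}$.
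\end{proof}

\end{document}
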